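# EXACT EXPONENTS FOR THE NUMBER OF CONTENDING REGIONS IN QUANTILE-BASED NESTED PARTITION SEARCH UNDER A RANDOM SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantile-based nested partition search ranks regions by volume-adjusted $\delta$-quantiles until an unbranchable cell ranks first. We determine how many regions it must then hold when the quantiles are accurate. We assume a periodic mesh of equal-volume cells in $\mathbb R^n$, a randomly shifted objective with bounded sublevel sets and no plateaus, and a domain containing the near-optimal set. For fixed $\delta$, every such objective and mesh require $2^{n/2-o(n)}$ regions with high probability, even with regrouping. For $\delta\le 1/4$, a quadratic on a lattice Voronoi mesh attains this exponent. On a rectangular grid the best possible base is larger, about $1.617$, and is given by an explicit integral. We also find both exponents for every exponentially decreasing quantile level.

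## 1 INTRODUCTION

Partition-based methods for black-box optimization are attractive because a few regions can stand in for a very large number of cells. The nested partition method of Shi and Ólafsson (2000) keeps only the children of one region and a single surrounding region. Linz, Huang, and Zabinsky (2016) proposed ranking regions by quantiles whose level is adjusted for volume. They proved convergence to the cell with the lowest $\delta$-quantile and allocated samples by optimal computing budget allocation (OCBA). Their algorithm retains every unbranched region, and they suggested two improvements: regrouping regions and varying the quantile level.

This paper determines how far these changes, or a change of cell shape, can reduce the number of regions. We work with a periodic equal-volume mesh and a randomly shifted, plateau-free objective whose near-optimal set lies inside the domain. The lower bounds hold for each objective separately, so they describe the *best* case.

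The accumulation of boxes near a minimizer is known in branch and bound as the cluster problem (Du and Kearfott 1994, Wechsung et al. 2014). There it is studied under local assumptions on the objective, and it is caused by error in bounding the minimum. The cluster studied here forms with exact quantiles and without any smoothness. We know of no earlier bound on its size.

The closest geometric work is the restricted Minkowski sum inequality of Szarek and Voiculescu (1996). Their Remark 1.6 already contains the geometry behind the factor $2^{n/2}$ at fixed $\delta$. We obtain a bound for all $\delta$ from the sharp Young inequality (Beckner 1975, Brascamp and Lieb 1976). Vander Woude et al. (2023) show that some translate of a given ball meets exponentially many cells of a partition. Our problem concerns typical translates of an arbitrary set, whose size is determined by the best cell.

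We first reduce the number of regions to a single volume ratio. We bound this ratio for all meshes and show that Voronoi meshes attain the exponent for $\delta\le1/4$. Grids, which the original algorithm uses, do not attain it at fixed $\delta$. For grids we compute the exact norm of a maximal operator and construct Lipschitz objectives that attain the resulting exponent. A polynomial number of regions requires $\delta\le n^{-n/2+o(n)}$ on any mesh and $\delta\le n^{-n+o(n)}$ on a grid.

## 2 BASIC MODEL AND ALGORITHM

Let $n\ge2$, let $0<\delta<1$, and let $v$ denote volume. A *mesh* is a partition of $\mathbb R^n$ into bounded measurable *cells* of volume 1 that is invariant under some full-rank lattice. The cells are the unbranchable regions. They need not be congruent or connected. A *region* is a finite union of cells.

An *objective* is a measurable function $f:\mathbb R^n\to\mathbb R$ whose sublevel sets are bounded and whose level sets have volume zero. We minimize $f_z(x)=f(x-z)$, where $z$ is uniform on a fundamental domain of the lattice. The shift expresses that the mesh has not been aligned with the unknown optimum.

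The volume-adjusted quantile of a region $R$ is its quantile at level $\delta/v(R)$, namely
$$I_\delta(R)=\min\{y: v(R\cap\{f_z\le y\})\ge\delta\}.$$
Taking the minimum over cells $\sigma$, define
$$y^*_\delta=\min_\sigma I_\delta(\sigma),\qquad G_\delta=\{f_z\le y^*_\delta\},\qquad W_\delta=v(G_\delta)/\delta .$$
Each cell meets the near-optimal set $G_\delta$ in volume at most $\delta$, with equality for an optimal cell. Hence $W_\delta\ge1$. We assume that the search domain $S$ is a region containing $G_\delta$.

The algorithm of Linz, Huang, and Zabinsky (2016) starts from the partition $\{S\}$ and repeats the following steps.

**STEP 1 Partition:** Unless the most promising region is a cell, split it into $M$ regions of equal volume.

**STEP 2 Sample:** Spend $T$ new evaluations, drawing uniformly within regions and giving each region at least one.

**STEP 3 Estimate and Rank:** Compute the sample quantile $\hat y(R)$ at level $\delta v_{min}/v(R)$, where $v_{min}$ is the smallest current volume. The region with the smallest estimate becomes the most promising.

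**STEP 4 Stop:** After a minimum number of iterations, stop if that region is a cell.

Once a cell has been created, $v_{min}=1$ and $\hat y(R)$ estimates $I_\delta(R)$.

## 3 LOWER BOUND ANALYSIS

We first show that $W_\delta$ measures the number of contending regions. Part (a) permits arbitrary regrouping. The last assertion of (c) uses the usual analysis of best-first search (Hart et al. 1968).

**Theorem 1** Fix $z$ and a domain $S\supset G_\delta$.

(a) Let $\Sigma$ be any partition of $S$ into regions. Suppose that, for some $\lambda\ge1$ and all $R\in\Sigma$,
$$\delta/\lambda\le v(R\cap\{f_z\le\hat y(R)\})\le\lambda\delta .$$
If a cell in $\Sigma$ ranks first, then $|\Sigma|\ge W_{\delta/\lambda}/\lambda^2$. In particular, exact quantiles give $|\Sigma|\ge W_\delta$.

(b) If Steps 1–3 continue indefinitely, with any allocation giving each region a new point at each iteration, then the number of regions almost surely reaches at least $W_\delta$. Thus such a run requires $T\ge W_\delta$.

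(c) With exact quantiles, an optimal cell ranks first in some partition with at most $2W_\delta+1$ regions. Without regrouping, take any $M$-ary partition tree of depth $D\ge1$ whose leaves are the cells of $S$. Descend once to a leaf, and then repeatedly split a region minimizing $I_\delta$ until that region is a cell. This finds an optimal cell with at most $2MDW_\delta$ regions.

*Proof.* (a) The smallest estimate belongs to a cell, so it is at least $y^*_{\delta/\lambda}$. Every region therefore meets $G_{\delta/\lambda}$ in volume at most $\lambda\delta$. This set lies in $S$ and has volume $W_{\delta/\lambda}\delta/\lambda$, which gives the bound.

(b) Only finitely many splits are possible. Eventually the partition is constant and a cell always ranks first. Draw the new points of each of the finitely many possible regions from its own independent uniform sequence. A final region inherits only finitely many points from its ancestors. By the Glivenko–Cantelli theorem, the hypothesis of (a) almost surely holds eventually for each $\lambda>1$. Only finitely many cells meet $G_\delta$, and quantile functions are left-continuous. Hence $W_{\delta/\lambda}\to W_\delta$ as $\lambda\downarrow1$.

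(c) Start with all cells of $S$, and merge two regions whenever each meets $G_\delta$ in volume less than $\delta/2$. An optimal cell is never merged, and every region has $I_\delta\ge y^*_\delta$. At the end, all but at most one region meet $G_\delta$ in volume at least $\delta/2$. There are therefore at most $2W_\delta+1$ regions.

In the tree search, some current region contains an optimal cell and so has $I_\delta\le y^*_\delta$. Every selected region consequently meets $G_\delta$ in volume at least $\delta$, and a selected cell is optimal. Regions of equal depth are disjoint, so at most $W_\delta$ are selected at each depth. There are at most $D+DW_\delta$ splits, each adding $M-1$ regions. □

Regrouping can thus save at most a factor $2MD$ over this search. Another distributional lower bound cannot do better than $I_\delta$ either. A volume-preserving rearrangement of $f_z$ on $R$ can place its lowest values in one cell, which then has quantile $I_\delta(R)$. So $I_\delta(R)$ is the largest valid lower bound on cell quantiles that uses only $v(R)$ and the distribution of $f_z$ on $R$.

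We use two consequences of the definition of $W_\delta$. First,
$$v(\sigma\cap\{f_z\le y\})\ge\delta\text{ for some cell }\sigma\ \Longrightarrow\ W_\delta\le v(\{f\le y\})/\delta. \tag{1}$$
Second, given $w>0$, let $K$ be the largest sublevel set of $f$ with $v(K)=w\delta$. This set does not depend on $z$, and
$$W_\delta\le w\ \Longrightarrow\ v(\sigma\cap(K+z))\ge\delta\text{ for some cell }\sigma. \tag{2}$$

For $0<\delta\le1$, write $\delta^{1/n}=\sin\theta$ with $0<\theta\le\pi/2$, and define the increasing function
$$w_n(\delta)=\sec^n(\theta/2)=\left(\frac{2}{1+\sqrt{1-\delta^{2/n}}}\right)^{n/2}.$$

**Theorem 2** For every mesh and objective as in Section 2, every $0<\delta<1$, and every $w\ge1$,
$$P(W_\delta\le w)\le\left(\sqrt{1-\delta^{2/n}}+\delta^{1/n}\sqrt{w^{2/n}-1}\right)^n\le\left(\frac{w}{w_n(\delta)}\right)^2 .$$

*Proof.* We use the sharp Young inequality in its geometric Brascamp–Lieb form, due to Ball (see Barthe 1998). Let $u_1,u_2,u_3\in\mathbb R^2$ be unit vectors, and let $c_i>0$ satisfy $\sum c_iu_iu_i^{\top}=\mathrm{Id}$. Then nonnegative integrable functions $g_i$ on $\mathbb R^n$ satisfy
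$$\iint\prod_{i=1}^3 g_i(u_{i1}\xi_1+u_{i2}\xi_2)^{c_i}\,d\xi_1d\xi_2\le\prod_{i=1}^3\Big(\int g_i\Big)^{c_i}. \tag{3}$$

Set $r=\delta^{1/n}$, $s=\sqrt{1-r^2}$, $t=r\sqrt{w^{2/n}-1}$, and $\kappa=s+t$. For the first inequality we may assume $\kappa<1$. We may also assume $w>1$, since $w=1$ follows by a limit. Take $K$ from (2), fix a cell $\sigma$, and consider the bounded set
$$C_\sigma=\{z\in\mathbb R^n:v(\sigma\cap(K+z))\ge\delta\}.$$

Let $e_1=(s,r)$, $e_2=(-t,r)$, and $e_3=e_1-e_2=(\kappa,0)$. Then $|e_1|^n=v(\sigma)$ and $|e_2|^n=v(K)$. Direct calculation gives
$$t\,e_1e_1^\top+s\,e_2e_2^\top+\frac{r^2-st}{\kappa}\,e_3e_3^\top=r^2\kappa\,\mathrm{Id}.$$
Since $st<s(1-s)<r^2$, inequality (3) applies to $u_i=e_i/|e_i|$, with $c_3=1-st/r^2\in(0,1)$.

Let $g_1,g_2,g_3$ be the indicators of $\sigma$, $K/|e_2|$, and $C_\sigma/\kappa$. The substitution $x=s\xi_1+r\xi_2$, $z=\kappa\xi_1$ has Jacobian $\delta\kappa^n$. Thus
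$$\delta\,v(C_\sigma)\le\iint 1_\sigma(x)1_K(x-z)1_{C_\sigma}(z)\,dx\,dz\le\delta\kappa^n\left(\frac{v(C_\sigma)}{\kappa^n}\right)^{c_3},$$
and therefore $v(C_\sigma)\le\kappa^n$.

Let $\sigma_1,\dots,\sigma_m$ represent the cells modulo the lattice. A fundamental domain has volume $m$, so (2) and a union bound give
$$P(W_\delta\le w)\le\frac1m\sum_{i=1}^m v(C_{\sigma_i})\le\kappa^n .$$
For the second inequality, write $w^{1/n}=\sec\beta$. Then
$$\kappa\cos^2\beta=\cos(\theta-\beta)\cos\beta=\tfrac12\big(\cos\theta+\cos(\theta-2\beta)\big)\le\cos^2(\theta/2).\qquad\square$$

The definition of $w_n$ gives
$$w_n(\delta)\ge2^{n/2}e^{-\sqrt{(n/2)\ln(1/\delta)}},\qquad e^{n\delta^{2/n}/8}\le w_n(\delta)\le e^{n\delta^{2/n}/2}. \tag{4}$$
At fixed $\delta$, the search therefore needs $2^{n/2-o(n)}$ regions with probability tending to 1. By Theorem 1(a), this remains true with an estimation error factor $\lambda=e^{o(n)}$. Moreover, $P(W_\delta\le w)\ge1/2$ forces
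$$\delta\le\big(8\ln(2w)/n\big)^{n/2}.$$

The level may also be chosen after observing the function. Since $\delta W_\delta$ is nondecreasing, a union bound over the levels $2^j\delta_0$ gives
$$P(W_\delta\le w\text{ for some }\delta\ge\delta_0)\le\big(1+\log_2(1/\delta_0)\big)\big(2w/w_n(\delta_0)\big)^2 .$$

## 4 OPTIMAL PARTITIONING

Theorem 2 is sharp up to polynomial factors in $W_\delta$ and $\delta$, even for congruent convex cells. The idea that good lattice cells behave like balls comes from quantization theory (Zamir and Feder 1996). Here we need this behavior on parts of a cell that may be exponentially small.

**Theorem 3** For each $0<\alpha<1$ there is a constant $C$ with the following property. For all $n\ge2$ and $0<\delta\le1/4$, some lattice Voronoi mesh and the objective $f(x)=|x|^2$ satisfy
$$P\Big(W_\delta\le Cn^2\,w_n\big(\min\{1,Cn^2\delta\}\big)\Big)\ge1-\alpha .$$

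*Proof.* Let $\Lambda$ be a Haar-random lattice of covolume 1, and let $V$ be its Voronoi cell at the origin. The mean value theorem of Siegel (1945) states that $\mathbb E\sum_{k\in\Lambda\setminus\{0\}}\psi(k)=\int\psi$ for integrable $\psi$. Put $\Theta=2/\alpha$ and $\eta=\alpha^2/8$. Let the centered balls $B_R$ and $B_r$ have volumes $\Theta$ and $\eta$.

Take $z$ uniform on $V$. The number of lattice points within distance $R$ of $z$ has mean $\Theta$ and second moment
$$\mathbb E\sum_{k\in\Lambda}v\big(B_R\cap(B_R+k)\big)=\Theta+\Theta^2 .$$
This number is zero exactly when $|z|>R$. Chebyshev's inequality gives
$$\mathbb E\,v(V\setminus B_R)\le\alpha/2. \tag{5}$$

Put $\delta'=8n^2\delta/\eta$, and suppose first that $\delta'\ge1$. Choose $\Lambda$ with $v(V\setminus B_R)\le\alpha/2$, and let $|z|\le R$. By symmetry, the set $\{x\in V\cap B_R:\langle x,z\rangle\ge0\}$ has volume at least $1/4\ge\delta$. It lies within distance $\sqrt2R$ of $z$. By (1),
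$$W_\delta\le2^{n/2}\Theta/\delta\le(8n^2\Theta/\eta)\,w_n(1).$$

Now suppose $\delta'<1$. Define $\vartheta\in(0,\pi/2)$, $\rho$, and $L_z$ by
$$\sin\vartheta=\max\{\delta'^{1/n},n^{-1/2}\},\qquad\rho^2=(R-r)^2+4Rr\sin^2(\vartheta/2),\qquad L_z=B_r\cap(z+B_\rho).$$
Among $|z|\le R$, the volume of $L_z$ is least when $|z|=R$. In that case $L_z$ contains the cap of $B_r$ of angular radius $\vartheta$. The cap contains a cone with base radius $r\sin\vartheta$ and height $r(1-\cos\vartheta)\ge r\sin\vartheta/(2\sqrt n)$. The unit ball in dimension $n$ has at most twice the volume of the unit ball in dimension $n-1$. Hence
$$v(L_z)\ge2\delta_1,\qquad\text{where }\delta_1=\frac{\eta\sin^n\vartheta}{8n^2}\ge\delta .$$

A fixed $x\in B_r$ lies outside $V$ only if a nonzero lattice point is within distance $|x|$ of $x$. By Siegel's theorem this has probability at most $\eta$. For each fixed $z\in B_R$, Markov's inequality then gives $v(L_z\cap V)\ge\delta_1$ except with probability $2\eta$. The exceptional $z\in B_R$ have expected volume at most $2\eta\Theta=\alpha/2$.

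Combining this with (5), choose $\Lambda$ such that $v(V\cap(z+B_\rho))\ge\delta_1$ for all $z\in V$ outside a set of volume at most $\alpha$. For such $z$, contract this intersection toward $z$ by the factor $(\delta/\delta_1)^{1/n}$. It stays in the convex set $V$ and has volume at least $\delta$. Thus (1) gives $W_\delta\le v(B_\rho)/\delta_1$.

Let $\ell=\ln(\Theta/\eta)$. We have $1-r/R\le\ell/n$ and $4\sin^2(\vartheta/2)\ge1/n$, so
$$\rho^2\le4R^2\sin^2(\vartheta/2)\,(1+\ell^2/n).$$
It follows that
$$W_\delta\le(8n^2\Theta/\eta)\,e^{\ell^2/2}\sec^n(\vartheta/2).$$
The last factor either equals $w_n(\delta')$ or is at most $(1-1/n)^{-n/2}\le2$. □

Consequently, if $\delta_n\le1/4$ and $\delta_n^{1/n}\to e^{-a}$, the smallest typical value of $n^{-1}\ln W_{\delta_n}$ over meshes and objectives tends to
$$\frac12\ln\frac{2}{1+\sqrt{1-e^{-2a}}}.$$
By (4), a polynomial number of regions is attainable with probability at least $1/2$ exactly when $\delta^{2/n}=O(\ln n/n)$.

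## 5 GRID PARTITIONS

In this section the cells are $k+Q$, where $k\in\mathbb Z^n$ and $Q=[0,1)^n$. Every rectangular grid has this form after rescaling. For $p>1$, put $q=p/(p-1)$ and $\Psi(u)=u^q+(1-u)^q$, and define
$$J(c)=\int_0^1(c-\Psi(u))^{1/p}du,\qquad A_p=\min_{c\ge1}\frac{c}{p^{1/p}q^{1/q}J(c)},$$
$$\mathcal E(a)=\sup_{p>1}\{-p\ln A_p-(p-1)a\}.$$
With $H(u)=-u\ln u-(1-u)\ln(1-u)$, let
$$\gamma=\max_{\nu>0}\Big\{1-\nu+\int_0^1\ln(\nu+H(u))\,du\Big\}. \tag{6}$$

**Theorem 4** On the grid, the following statements hold for objectives as in Section 2.

(a) For every objective, $0<\delta<1$, $p>1$, and $w>0$,
$$P(W_\delta\le w)\le w\,\delta^{1-p}A_p^{pn}.$$

(b) $\mathcal E(0)=\gamma$.

(c) Suppose $\sup_n\delta_n<1$ and $\delta_n^{1/n}\to e^{-a}$ with $0\le a<\infty$, and let $\varepsilon>0$. Then $P(W_{\delta_n}\le e^{n(\mathcal E(a)-\varepsilon)})\to0$ uniformly over objectives. For all large $n$, some 1-Lipschitz objective satisfies
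$$P\big(W_{\delta_n}\le e^{n(\mathcal E(a)+\varepsilon)}\big)\ge1-e^{-n}.$$

The proof uses two lemmas. The first gives the norm of the operator that selects the best cell of a shifted grid,
$$\mathcal M_n\phi(t)=\max_{k\in\mathbb Z^n}\int_{t+k+Q}\phi,\qquad t\in Q .$$

**Lemma 1** Every bounded $\phi\ge0$ with bounded support satisfies $\|\mathcal M_n\phi\|_{L^p(Q)}\le A_p^n\|\phi\|_p$. Moreover, some bounded probability density $g$ on $[0,1]$ satisfies $\|g*1_{[0,1]}\|_q=A_p\|g\|_q$.

*Proof.* Let $g\in L^q$ be a probability density on $[0,1]$ with distribution function $F$. The convolution $g*1_{[0,1]}$ equals $F(x)$ on $[0,1]$ and $1-F(x-1)$ on $[1,2]$. Hence $\|g*1_{[0,1]}\|_q^q=\int_0^1\Psi(F)$.

Let $c$ attain the minimum defining $A_p$. Young's inequality for numbers gives
$$p^{1/p}q^{1/q}\,(c-\Psi(F))^{1/p}A_pg\le c-\Psi(F)+A_p^qg^q. \tag{7}$$
The left side integrates to $p^{1/p}q^{1/q}A_pJ(c)=c$. Therefore
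$$\|g*1_{[0,1]}\|_q\le A_p\|g\|_q. \tag{8}$$

Equality holds in (7) when $F'=A_p^{-1}\big((p-1)(c-\Psi(F))\big)^{1/q}$. The increasing solution travels from 0 to 1 in time
$$A_p(p-1)^{-1/q}\int_0^1(c-\Psi(u))^{-1/q}du=\frac{cJ'(c)}{J(c)}.$$
Because $c$ minimizes $c/J(c)$, this time is 1 if $c>1$ and at most 1 if $c=1$. In the latter case, keep $F=1$ for the remaining time, during which both sides of (7) vanish. This gives the extremal density.

Now let $n=1$. Choose a maximizing $k(t)$ measurably. The set $C=\{t+k(t):t\in Q\}$ has measure 1. By duality, some $g\ge0$ supported on $C$ with $\|g\|_q=1$ satisfies
$$\|\mathcal M_1\phi\|_p=\iint g(t)\,1_{[0,1]}(x-t)\,\phi(x)\,dx\,dt .$$
The Riesz rearrangement inequality (Lieb and Loss 2001, Theorem 3.7) states that this integral does not decrease when the three functions are replaced by their symmetric decreasing rearrangements. The rearranged $g$ is supported on an interval of length 1. Hölder's inequality and (8) then bound the integral by $A_p\|\phi\|_p$.

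For $n>1$, put $\psi_{t'}(x_1)=\mathcal M_{n-1}[\phi(x_1,\cdot)](t')$. Then $\mathcal M_n\phi(t_1,t')\le\mathcal M_1\psi_{t'}(t_1)$. Integrating $p$-th powers and using induction proves the bound. □

The second lemma builds objectives from one-dimensional distributions. It combines typical sets with covering by random translates, a device used by Rogers (1957) and, on the torus, by Kindler et al. (2008).

A *strip law* $\mu$ is a bounded density of a pair $(X,Y)$ with $0\le Y\le1$ and $Y\le X\le Y+1$. With $h$ denoting differential entropy, put
$$a(\mu)=-h(X\mid Y),\qquad b(\mu)=h(X)-h(Y)+a(\mu).$$
Both are nonnegative, because $h(X\mid Y)\le0$, $h(Y)\le0$, and $h(X)\ge h(X\mid Y)$.

**Lemma 2** Let $\delta_n$ and $a$ be as in Theorem 4(c). Let $(\bar a,\bar b)$ be a finite convex combination of pairs $(a(\mu),b(\mu))$, with $\bar a<a$ or $\bar a=0$. For every $\varepsilon>0$ and all large $n$, some 1-Lipschitz objective satisfies $P(W_{\delta_n}\le e^{n(\bar b+\varepsilon)})\ge1-e^{-n}$.

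*Proof.* Write $\delta=\delta_n$. Fix $\beta\in(\sup_n\delta_n,1)$ and $0<\eta<\varepsilon/4$, with $\bar a+\eta<a$ if $\bar a>0$.

*A set that works for some shifts.* Let $(\mathbf X,\mathbf Y)$ consist of $n$ independent pairs, using the given laws in the given proportions up to rounding. Let $h_X$ and $h_Y$ be the averaged marginal entropies, so that $\bar b=h_X-h_Y+\bar a$. Write $\pi$ for the densities of these vectors, and define
$$K=\{x\in[0,2]^n:\pi_{\mathbf X}(x)\ge e^{-n(h_X+\eta)}\}.$$
Then $v(K)\le e^{n(h_X+\eta)}$.

Put $m=e^{n(\bar a+\eta)}$ if $\bar a>0$. If $\bar a=0$, then $\mathbf X$ is conditionally uniform on $\mathbf Y+Q$, and we put $m=1$. By the law of large numbers, each of the events
$$\mathbf X\in K,\qquad\pi(\mathbf X\mid\mathbf Y)\le m,\qquad\pi_{\mathbf Y}(\mathbf Y)\le e^{-n(h_Y-\eta)}$$
has probability tending to 1.

Let $U$ consist of those $t\in Q$ for which, given $\mathbf Y=t$, the third event holds and the first two jointly have probability at least $\beta$. Markov's inequality gives $P(\mathbf Y\in U)\to1$. For large $n$ it follows that
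$$v(U)\ge\tfrac12e^{n(h_Y-\eta)},\qquad v(K\cap(t+Q))\ge\delta_1:=\beta/m>\delta\quad(t\in U).$$

*Thinning.* Fix such an $n$, and choose $\tau$ with $\delta/\delta_1<\tau<\min\{1,2\delta/\delta_1\}$. Let $K_j$ consist of the $x\in K$ for which the fractional part of $jx_1$ is at most $\tau$. As $j\to\infty$,
$$v(K_j)\to\tau v(K),\qquad v(K_j\cap(t+Q))\to\tau v(K\cap(t+Q)).$$
The second convergence is uniform on $Q$ by equicontinuity. Hence some compact subset $K'$ of some $K_j$ satisfies
$$v(K')\le2\delta v(K)/\delta_1,\qquad v(K'\cap(t+Q))\ge\delta\quad(t\in U).$$

*Covering the shifts.* Put $N=\lceil n/v(U)\rceil$. On average, $N$ independent uniform translates of $U$ leave a fraction $(1-v(U))^N\le e^{-n}$ of $\mathbb R^n/\mathbb Z^n$ uncovered. Fix translations $s_1,\dots,s_N$ that do at least this well, and let $K''=\bigcup_i(K'+s_i)$. Whenever $-z$ is covered, some cell meets $K''+z$ in volume at least $\delta$.

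Choose $\zeta>0$ such that the closed $\zeta$-neighborhood of the compact set $K''$ has volume at most $2v(K'')$. Let $f$ be the distance to a finite $\zeta$-net in $K''$. This is a 1-Lipschitz objective, since each level set lies in finitely many spheres. The set $\{f\le\zeta\}$ contains $K''$ and lies in that neighborhood. By (1), with probability at least $1-e^{-n}$,
$$W_\delta\le\frac{2Nv(K')}{\delta}\le\frac{8n\,v(K)}{\delta_1v(U)}\le\frac{16n}{\beta}e^{n(\bar b+3\eta)}.$$
For large $n$ this is at most $e^{n(\bar b+\varepsilon)}$. □

*Proof of Theorem 4.* (a) By (2), the event $W_\delta\le w$ implies $\mathcal M_n1_K(t)\ge\delta$, where $t=-z\bmod1$ is uniform on $Q$ and $v(K)=w\delta$. Apply Markov's inequality and Lemma 1.

(b) Take $c=1+\nu/p$ in the definition of $A_p$. Jensen's inequality gives
$$-p\ln A_p\ge-p\ln c+(p-1)\ln q+\int_0^1\ln\big(\nu+p(1-\Psi(u))\big)du .$$
As $p\to\infty$, the nonnegative functions $p(1-\Psi)$ converge boundedly to $H$. The right side therefore converges to the expression in (6), and $\mathcal E(0)\ge\gamma$.

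Since $\int_0^1du/H(u)=\infty$, the maximum in (6) is attained at the $\nu$ with $\int_0^1du/(\nu+H(u))=1$. For this $\nu$, the equation $F'=\nu+H(F)$ with $F(0)=0$ defines a distribution function on $[0,1]$. Let $Y$ have this distribution, and let $X-Y$ be independent of $Y$ and uniform on $[0,1]$. Then
$$h(X)=\int_0^1H(F(t))\,dt=1-\nu,\qquad h(Y)=-\int_0^1\ln(\nu+H(u))\,du .$$
This strip law has $(a(\mu),b(\mu))=(0,\gamma)$. Comparing Lemma 2 with part (a) at $\delta=1/2$ shows that $-p\ln A_p\le\gamma$ for every $p$. Hence $\mathcal E(0)=\gamma$.

(c) The lower bound follows from (a) with $p$ nearly attaining $\mathcal E(a)$. For $a=0$, the upper bound follows from Lemma 2 and the law just constructed. It remains to prove the upper bound for $a>0$.

For $p>1$, scale the extremal $g$ of Lemma 1 so that $\|g\|_q=1$. Put $\phi=\big((g*1_{[0,1]})/A_p\big)^{q-1}$. Then $\|\phi\|_p=1$, and $\mu_p(x,t)=\phi(x)g(t)/A_p$, restricted to the strip, is a strip law. Gibbs' inequality for the densities $\phi^p$ and $g^q$ gives
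$$h(X,Y)=\ln A_p-\mathbb E\ln\phi(X)-\mathbb E\ln g(Y)\ge\ln A_p+\frac{h(X)}p+\frac{h(Y)}q .$$
This is the standard passage from a norm to an entropy inequality (Carlen and Cordero-Erausquin 2009). It rearranges to
$$b(\mu_p)+(p-1)a(\mu_p)\le-p\ln A_p. \tag{9}$$

Let $\mathcal A$ be the closure of the set of points that dominate, coordinatewise, a convex combination of pairs $(a(\mu),b(\mu))$. We claim that $(a',\mathcal E(a'))\in\mathcal A$ for each $a'>0$. Otherwise, strict separation gives $\lambda_1,\lambda_2\ge0$ with
$$\lambda_1a'+\lambda_2\mathcal E(a')<\inf_\mu\{\lambda_1a(\mu)+\lambda_2b(\mu)\}.$$
Since $a(\mu),b(\mu)\ge0$, the inequality survives a small increase of both coefficients. After scaling, we may take $\lambda_2=1$ and $\lambda_1=p-1>0$. Then (9) contradicts the definition of $\mathcal E(a')$, which proves the claim.

The function $\mathcal E$ is convex and, by (b), finite on $[0,\infty)$. It is therefore continuous at $a$. Taking $a'<a$ close to $a$ yields a convex combination with $\bar a<a$ and $\bar b\le\mathcal E(a)+\varepsilon/2$. Lemma 2 completes the proof. □

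Part (a) also covers smaller levels. If $g$ is supported on $[0,1]$ and $\|g\|_q=1$, Hölder's inequality gives $(\int_0^tg)^q\le t^{q-1}$, and similarly at the other endpoint. Applied to the extremal density, this gives $A_p^q\le2/q$. Choosing $q=2e\delta^{-1/n}$ yields
$$P(W_\delta\le w)\le w\exp\big(-n\delta^{1/n}/(2e)\big).$$
On a grid, $P(W_\delta\le w)\ge1/2$ therefore forces $\delta\le(2e\ln(2w)/n)^n$.

## 6 NUMERICAL RESULTS

Table 1 evaluates $w_n(\delta)$ at the two levels used by Linz, Huang, and Zabinsky (2016). By Theorem 2, $W_\delta$ exceeds one tenth of $w_n(\delta)$ with probability at least $0.99$, for every mesh and objective.

Table 1: Rounded values of $w_n(\delta)$.

| | $n=4$ | $n=20$ | $n=50$ | $n=100$ | $n=200$ |
|---|---|---|---|---|---|
| $\delta=0.05$ | 1.13 | 17 | $2.4\cdot10^4$ | $2.3\cdot10^{10}$ | $1.7\cdot10^{23}$ |
| $\delta=0.0005$ | 1.01 | 4.3 | $1.1\cdot10^3$ | $1.3\cdot10^{8}$ | $5.1\cdot10^{19}$ |

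The bound is negligible in the dimensions $n\le4$ of their experiments. At $n=100$ and $\delta=0.0005$, their budget $T=10^4$ meets the necessary condition of Theorem 1(b) with probability below $10^{-8}$.

Numerical integration of (6) gives $\nu\approx0.54$, $\gamma\approx0.480$, and $e^\gamma\approx1.617$.

For comparison, take $f(x)=|x|^2$ on the grid with $\delta$ fixed. The cell containing $z$ is optimal, because it stochastically minimizes each $|x_i-z_i|$. The law of large numbers gives $y^*_\delta/n\to1/6$ in probability. The volume formula for a ball then gives $W_\delta^{1/n}\to\sqrt{\pi e/3}\approx1.687$. Changing the objective can lower this base to $e^\gamma$, and changing the mesh can lower it to $\sqrt2$.

## 7 DISCUSSION

In the random-shift model, regrouping saves at most a factor $2MD$ over best-first search with exact quantiles. Sample allocation, by OCBA or otherwise, does not affect $W_\delta$. Better cell shapes lower the exponential base, but only to $\sqrt2$ at a fixed quantile level.

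Lowering the level reduces the count at a sampling cost. With fewer than $1/\delta$ observations in a cell, the sample quantile is just the sample minimum, which quantile ranking was designed to replace. Comparing $\theta$ with $\pi/3$ gives
$$\max\{w_n(\delta),\,1/\delta\}\ge(4/3)^{n/2}\qquad\text{for every }\delta .$$
Thus either the typical number of regions is exponential, or exponentially many observations are needed before the estimate differs from the minimum.

These results concern methods that rank regions by volume-adjusted quantiles, or by other valid lower bounds computed from regional distributions. They are not evaluation lower bounds for arbitrary optimizers. They do not cover meshes whose cuts are fitted to the data, or domains that exclude most of the near-optimal set. The attaining lattices and grid objectives come from probabilistic arguments, and we have not given explicit constructions.
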